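\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,mathtools,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\trunc}{\mathrm{T}}
\newcommand{\vp}{\mathrm{vp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ind}{\boldsymbol{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Optimal sub-Gaussian variance proxy for Gaussian and\\ exponential random vectors truncated by quadrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
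\maketitle

\begin{center}\textbf{Abstract}\end{center}
We determine the optimal sub-Gaussian variance proxy of a Gaussian vector $X\sim\mathcal N(\mu,\Sigma)$ conditioned on an arbitrary quadratic inequality $q(X)\le0$, convex or not, in any dimension. The smallest multiple of $\Sigma$ that is a variance proxy is $\Pb(q(X)+\lambda W\le0)/\Pb(q(X)\le0)$, where $W$ is an independent $\chi^2_2$ variable and $\lambda$ is the smallest eigenvalue of the quadratic part of $q$ in standardized coordinates. For convex $q$, the truncated vector is strictly sub-Gaussian exactly when $q$ is symmetric about $\mu$. In dimension one, with $q$ convex, these two statements are the theorem of Barreto, Marchal and Arbel. The proof rests on a sharp sub-Gaussian bound for any density that is the restriction of a log-concave function to a paraboloid. The same bound gives the optimal proxy for correlated Gaussians on spherical shells, for Fisher--Bingham distributions and for exponential distributions on ellipsoids. It also shows that every log-concave vector in a centered ball of radius $R$ has variance proxy $(R^2-\E|X|^2)/2$.

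\section{Introduction}

Sub-Gaussian bounds on the Laplace transform are the usual entry point to concentration inequalities \citep{BLM}. The constant in such a bound appears in the exponent of every tail estimate derived from it, which is why its best value matters. For random vectors the relevant notions are as follows.

\begin{definition}
A positive semidefinite matrix $\Gamma$ is a variance proxy of an integrable random vector $X$ in $\R^d$ if
\begin{equation*}
\E\big[\exp\ip{\theta}{X-\E[X]}\big]\le\exp\Big(\tfrac12\ip{\theta}{\Gamma\theta}\Big),\qquad\forall\,\theta\in\R^d.
\end{equation*}
Given a positive definite $\Sigma$, we write $\|X\|_{\vp,\Sigma}^2$ for the smallest $s^2$ such that $s^2\Sigma$ is a variance proxy. For $\Sigma=\mathrm{Id}$ this is the \textbf{optimal variance proxy} $\|X\|_\vp^2$, and in general $\|X\|_{\vp,\Sigma}=\|\Sigma^{-1/2}X\|_\vp$. The vector $X$ is \emph{strictly} sub-Gaussian if $\Cov[X]$ is a variance proxy.
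\end{definition}

Strict sub-Gaussianity is preserved by affine maps. In particular it passes to each coordinate.
\medskip

\noindent\textbf{Truncated random vectors.}
The truncation $X_\trunc$ of $X$ to a set $K$ has the law of $X$ given $X\in K$. Gaussian vectors truncated by quadratic inequalities arise in rerandomized experiments \citep{MR} and in inference after model selection \citep{LT}.

\citet{BMA} found the optimal variance proxy of a Gaussian or exponential variable truncated to an interval, characterized strict sub-Gaussianity, and proposed the multivariate case for further study. Other exact values are known for the Bernoulli distribution \citep{KS}, the beta and Dirichlet distributions \citep{MA}, and three equally spaced atoms \citep{AMA}. For a standard Gaussian vector truncated to $K$, the general results are upper bounds: the classical bound $1$ for convex $K$ \citep[see][]{BL}, and $C\ln(e/\Pb(X\in K))$ for arbitrary $K$ \citep{BNT}.

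Some symmetric cases reduce to one variable. \citet[Lemma~6]{SBZ} show that a noncentral chi-square probability of an interval is log-concave in the noncentrality parameter. A tangent-line argument turns this into the optimal proxy of an \emph{isotropic} Gaussian on a ball or a shell. Likewise, log-concavity of $t\mapsto\E[e^{\sqrt tX}]$ is known for ultra sub-Gaussian variables \citep{NO,HNT}. We know of no earlier formula for a correlated Gaussian on a ball, or for an isotropic Gaussian on a general ellipsoid.
\medskip

\noindent\textbf{Contributions.}
We extend the Gaussian theorem of \citet{BMA} to all dimensions, means and covariances, and to every region defined by one quadratic inequality (Theorem~\ref{thm:main}). This covers ellipsoids and their exteriors, as well as regions bounded by paraboloids, hyperboloids, quadratic cones and cylinders. The characterization of strict sub-Gaussianity extends to all convex quadratic constraints. Several constraints can be imposed at once (Theorem~\ref{thm:several}). The exponential theorem of \citet{BMA} becomes an equality case of a Hoeffding-type inequality for all log-concave vectors in an ellipsoid (Theorem~\ref{thm:hoeffding}).

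The main new ingredient is the upper bound of Lemma~\ref{lem:upper}, which requires neither symmetry nor log-concavity of the density. Its proof borrows three familiar devices: lifting to a paraboloid, from computational geometry; differentiating a Brunn--Minkowski type inequality twice \citep{BL,Col}; and a signature argument of the kind used for the Alexandrov--Fenchel inequalities. The matching lower bound uses the same reflection as in \citet{BMA}.
\medskip

\noindent\textbf{Outline.}
Section~\ref{sec:gauss} treats Gaussian vectors, and Section~\ref{sec:expo} exponential and log-concave vectors. Section~\ref{sec:future} lists what remains open. The upper bound is proved in Appendix~\ref{app:upper}, and the characterization of strict sub-Gaussianity in Appendix~\ref{app:strict}.

\section{Truncated normal random vectors}\label{sec:gauss}

Let $X\sim\mathcal N(\mu,\Sigma)$ in $\R^d$ with $\Sigma$ positive definite. Throughout, $W$ is a $\chi^2_2$ variable independent of everything else. Its density is $\frac12e^{-w/2}$ on $(0,+\infty)$. A quadratic polynomial is written $q(x)=\ip{x}{Ax}+2\ip bx+c$, and the symmetric matrix $A$, possibly zero, is its quadratic part.

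\begin{theorem}\label{thm:main}
Let $q$ be a non-constant quadratic polynomial with $\Pb(q(X)\le0)>0$, and let $\lambda\in\R$ be the smallest eigenvalue of $\Sigma^{1/2}A\Sigma^{1/2}$. The truncation $X_\trunc$ of $X$ to $\{q\le0\}$ satisfies
\begin{equation}\label{eq:main}
\|X_\trunc\|_{\vp,\Sigma}^2=\frac{\Pb\big(q(X)+\lambda W\le0\big)}{\Pb\big(q(X)\le0\big)}.
\end{equation}
When $q$ is convex, $X_\trunc$ is strictly sub-Gaussian if and only if $\nabla q(\mu)=0$. For an ellipsoid, this means that its center is $\mu$.
\end{theorem}

Replacing $X$ by $\Sigma^{-1/2}(X-\mu)$ reduces Theorem~\ref{thm:main} to a statement about $\|\cdot\|_\vp$ for a standard normal vector. We shall deduce it from the next theorem, which also allows several constraints.

\begin{theorem}\label{thm:several}
Let $q_1,\dots,q_n$ be quadratic polynomials with quadratic parts $A_1,\dots,A_n$. Let $\lambda_i$ be the smallest eigenvalue of $A_i$, and $\sigma^2$ the largest eigenvalue of $\Sigma$. If $K=\bigcap_i\{q_i\le0\}$ has positive probability, the truncation of $X$ to $K$ satisfies
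\begin{equation}\label{eq:several}
\|X_\trunc\|_\vp^2\le\sigma^2\,\frac{\Pb\big(q_i(X)+\lambda_i\sigma^2W\le0\text{ for all }i\big)}{\Pb(X\in K)}.
\end{equation}
Suppose that there are a unit vector $v$ and a point $x_0$ such that
\begin{equation}\label{eq:aligned}
\Sigma v=\sigma^2v,\qquad A_iv=\lambda_iv,\qquad\ip{\nabla q_i(x_0)}{v}=0\qquad(1\le i\le n).
\end{equation}
Then \eqref{eq:several} is an equality, and moreover
\begin{equation}\label{eq:mean}
\|X_\trunc\|_\vp^2=\begin{cases}
\sigma^2\,\dfrac{\ip{\E[X_\trunc]-x_0}{v}}{\ip{\mu-x_0}{v}}&\text{if }\ip{\mu-x_0}{v}\ne0,\\[2ex]
\Var[\ip{X_\trunc}{v}]&\text{if }\ip{\mu-x_0}{v}=0.
\end{cases}
\end{equation}
\end{theorem}

For $d=1$, $q(x)=(x-a)(x-b)$ and $x_0=\frac{a+b}2$, formula \eqref{eq:mean} gives the two finite cases of Theorem~2.1 of \citet{BMA}. Half-lines correspond to $\lambda=0$ in \eqref{eq:main}.

\begin{proof}[Proof of Theorem~\ref{thm:several}]
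The idea is to treat $|x|^2/2$ as an extra coordinate. Call a Borel function $F:\R^d\times\R\to[0,+\infty)$ a \emph{lift} of a random vector $U$ if $p(x)\coloneqq F(x,|x|^2/2)$ is a density of $U$. To a lift we attach
\begin{equation*}
S(u)\coloneqq\int_{\R^d}F\Big(x,\frac{|x|^2}2+u\Big)dx,\qquad\rho(F)\coloneqq\int_0^\infty S(u)\,du.
\end{equation*}
Thus $S(0)=1$, and $\rho(F)$ is the mass of $F$ above the paraboloid. The key step is the following bound.

\begin{lemma}\label{lem:upper}
If $U$ has an upper semicontinuous log-concave lift $F$ with $\rho(F)<\infty$, then $U$ is sub-Gaussian and $\|U\|_\vp^2\le\rho(F)$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:upper}]
See Appendix~\ref{app:upper}.
\end{proof}

The next lemma shows that this bound is attained as soon as $F$ is log-affine in one horizontal direction. We write $x=(x_1,x')$.

\begin{lemma}\label{lem:lower}
Let $U$ be square integrable with a lift of the form $F(x,y)=e^{hx_1}F_0(x',y)$, not necessarily log-concave, and suppose $\rho\coloneqq\rho(F)<\infty$.
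\begin{enumerate}
\item[(i)] We have $\E[U_1]=h\rho$ and $\|U_1\|_\vp^2\ge\rho$. If $h=0$, then $\Var[U_1]=\rho$.
\item[(ii)] Suppose that $h\neq0$, that $p(x)=0$ whenever $|x_1|$ exceeds some constant $L$, and that $S$ is log-concave on $[0,+\infty)$. Then $\Var[U_1]<\rho$, so $U$ is not strictly sub-Gaussian.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Put $g(x',s)=F_0\big(x',(|x'|^2+s^2)/2\big)$. The substitution $u=(s^2-x_1^2)/2$ and Tonelli's theorem give, for $j=0,1$,
\begin{equation*}
\int_0^\infty u^jS(u)\,du=\int dx'\int_0^\infty s\,g(x',s)\int_{-s}^s\Big(\frac{s^2-x_1^2}2\Big)^je^{hx_1}\,dx_1\,ds.
\end{equation*}
In particular $\rho>0$. On the other hand,
\begin{equation*}
\E[U_1]=\int dx'\int_0^\infty2s\sinh(hs)\,g(x',s)\,ds,\qquad\E[U_1^2]=\int dx'\int_0^\infty2s^2\cosh(hs)\,g(x',s)\,ds.
\end{equation*}
Since $h\int_{-s}^se^{hz}dz=2\sinh(hs)$ and $\int_{-s}^s\big(1+\frac{h^2}2(s^2-z^2)\big)e^{hz}dz=2s\cosh(hs)$, we obtain
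\begin{equation}\label{eq:moments}
\E[U_1]=h\rho,\qquad\E[U_1^2]=\rho+h^2\int_0^\infty uS(u)\,du,
\end{equation}
where the last term is absent if $h=0$. For $h=0$ this gives $\|U_1\|_\vp^2\ge\Var[U_1]=\rho$. For $h\neq0$ we have $e^{-2hx_1}p(x)=p(-x_1,x')$, so that $\E[e^{-2hU_1}]=1$ and
\begin{equation}\label{eq:reflection}
\ln\E\big[e^{-2h(U_1-\E[U_1])}\big]=2h^2\rho=\tfrac12\rho\,(2h)^2.
\end{equation}
This proves (i). For (ii), rewrite \eqref{eq:moments} as
\begin{equation*}
\Var[U_1]-\rho=h^2\int_0^\infty\!\!\int_0^\infty\big(S(u+w)-S(u)S(w)\big)\,du\,dw.
\end{equation*}
The integrand is nonpositive, because $S$ is log-concave and $S(0)=1$. Since $g(x',s)=0$ for $s>L$, the number $u_*=\sup\{u:S(u)>0\}$ lies in $(0,L^2/2]$. The integrand is negative when $u,w<u_*<u+w$.
\end{proof}

We return to the theorem. Let $f$ be the density of $X$ and set
\begin{equation*}
F(x,y)=\frac{f(x)e^{|x|^2/(2\sigma^2)}\,e^{-y/\sigma^2}}{\Pb(X\in K)}\prod_{i=1}^n\ind\big\{q_i(x)-\lambda_i|x|^2+2\lambda_iy\le0\big\}.
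\end{equation*}
This is a lift of $X_\trunc$. The function $\ln f(x)+|x|^2/(2\sigma^2)$ is concave, and each $q_i(x)-\lambda_i|x|^2$ is convex, whatever the sign of $\lambda_i$. Hence $F$ is log-concave and upper semicontinuous. We have
\begin{equation*}
S(u)=e^{-u/\sigma^2}\,\frac{\Pb(q_i(X)+2\lambda_iu\le0\text{ for all }i)}{\Pb(X\in K)}.
\end{equation*}
Substituting $u=\sigma^2w/2$ shows that $\rho(F)$ is the right-hand side of \eqref{eq:several}, and Lemma~\ref{lem:upper} gives the inequality.

Now assume \eqref{eq:aligned}, and choose orthonormal coordinates with origin $x_0$ and first vector $v$. Then no $q_i(x)-\lambda_i|x|^2$ depends on $x_1$. Moreover $\ln f(x)+|x|^2/(2\sigma^2)$ is the sum of $hx_1$ and a function of $x'$, with $h=\ip{\mu-x_0}{v}/\sigma^2$. Lemma~\ref{lem:lower}(i) yields equality in \eqref{eq:several}, together with \eqref{eq:mean}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
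We may assume $\mu=0$ and $\Sigma=\mathrm{Id}$. Let $v$ be a unit vector with $Av=\lambda v$.
\smallskip

\noindent\textbf{Case $\lambda\ne0$.} Condition \eqref{eq:aligned} holds with $x_0=-\ip bv\,v/\lambda$, so Theorem~\ref{thm:several} gives \eqref{eq:main}.
\smallskip

\noindent\textbf{Case $\lambda=0$.} Inequality \eqref{eq:several} gives $\|X_\trunc\|_\vp^2\le1$. Choose the sign of $v$ so that $\ip bv\le0$. For $t\geq0$ we then have $q(x+tv)\le q(x)$, whence
\begin{equation}\label{eq:recession}
\E\big[e^{t\ip{X_\trunc}{v}}\big]=e^{t^2/2}\,\frac{\Pb(q(X+tv)\le0)}{\Pb(q(X)\le0)}\ge e^{t^2/2}.
\end{equation}
Letting $t\to+\infty$ gives $\|\ip{X_\trunc}{v}\|_\vp^2\ge1$, and \eqref{eq:main} follows.
\smallskip

The statement on strict sub-Gaussianity is proved in Appendix~\ref{app:strict}.
\end{proof}

Condition \eqref{eq:aligned} holds automatically in several other situations.

\begin{corollary}\label{cor:examples}
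\begin{enumerate}
\item[(i)] For any $\mu$, $\Sigma$, $x_0$ and $0\le r<R\le+\infty$, the truncation of $X$ to $\{r\le|x-x_0|\le R\}$ satisfies
\begin{equation*}
\|X_\trunc\|_\vp^2=\sigma^2\,\frac{\Pb\big(r^2\le|X-x_0|^2+\sigma^2W\le R^2\big)}{\Pb\big(r^2\le|X-x_0|^2\le R^2\big)}.
\end{equation*}
\item[(ii)] Let $\Sigma=\sigma^2\mathrm{Id}$. Suppose that $n\le d$ and that each $q_i$ is affine or of the form $\pm(|x-c_i|^2-R_i^2)$, at least one being of the latter form. Then \eqref{eq:several} is an equality.
\item[(iii)] Let $U$ have the Fisher--Bingham density, proportional to $\exp(\ip wx-\frac12\ip x{Ax})$ on the unit sphere. Let $v$ be a unit eigenvector for the smallest eigenvalue of the symmetric matrix $A$. Then $\|U\|_\vp^2$ equals $\ip{\E[U]}{v}/\ip wv$ if $\ip wv\ne0$, and $\Var[\ip Uv]$ otherwise.
\end{enumerate}
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:examples}]
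In (i), take for $v$ any top unit eigenvector of $\Sigma$. In (ii), take for $x_0$ one of the centers $c_i$. Then choose $v$ orthogonal to the other vectors $c_j-x_0$ and to the gradients of the affine constraints, which are at most $d-1$ vectors in all.

In (iii), adding a multiple of $\mathrm{Id}$ to $A$ does not change the law, so we may assume $A$ positive definite. Then $U$ is the limit in law, as $R\downarrow1$, of $\mathcal N(A^{-1}w,A^{-1})$ truncated to $\{1\le|x|\le R\}$, for which $h=\ip wv$. The supports are bounded, so moments and Laplace transforms converge. By \eqref{eq:mean}, the stated value is a variance proxy. It is optimal because \eqref{eq:reflection} passes to the limit if $h\ne0$, and because it is a variance if $h=0$.
\end{proof}

For $d=1$, part (iii) is the inequality of \citet{KS}.

\section{Truncated exponential random vectors}\label{sec:expo}

Let $\mathcal E=\{x_0+Bz:|z|\le1\}$ be an ellipsoid, with $B$ symmetric positive definite. Let $R$ be the largest eigenvalue of $B$, that is, the longest semi-axis, and put
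\begin{equation*}
T(x)\coloneqq\frac{R^2}2\big(1-|B^{-1}(x-x_0)|^2\big).
\end{equation*}
We write $I_\nu$ for the modified Bessel function of the first kind.

\begin{theorem}\label{thm:expo}
Let $X_\trunc$ have density proportional to $e^{-\ip\ell x}$ on $\mathcal E$, with $\ell\ne0$, and let $k=|B\ell|$. Then
\begin{equation*}
\|X_\trunc\|_\vp^2=\E[T(X_\trunc)]=R^2\,\frac{I_{d/2+1}(k)}{k\,I_{d/2}(k)},
\end{equation*}
and $X_\trunc$ is not strictly sub-Gaussian.
\end{theorem}

Since $I_{3/2}(k)/I_{1/2}(k)=\coth k-1/k$, the case $d=1$ is Theorem~3.1 of \citet{BMA}. The interest of the expression $\E[T]$ is that it remains an upper bound for all log-concave distributions on $\mathcal E$.

\begin{theorem}\label{thm:hoeffding}
Let $U$ have a density $e^{-V}$ vanishing outside $\mathcal E$, where $V(x)-\kappa|x|^2/2$ is convex for some $\kappa\ge0$. Then
\begin{equation*}
\|U\|_\vp^2\le\E\Big[\int_0^{T(U)}e^{-\kappa u}\,du\Big].
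\end{equation*}
In particular, if $U$ has a log-concave density and $|U-x_0|\le R$, then
\begin{equation*}
\|U\|_\vp^2\le\tfrac12\big(R^2-\E|U-x_0|^2\big).
\end{equation*}
\end{theorem}

For comparison, Hoeffding's lemma gives $R^2$, and strong log-concavity alone gives $1/\kappa$. The bound above is smaller than both. It is attained by every truncated exponential (with $\kappa=0$) and, by Corollary~\ref{cor:examples}(i), by every Gaussian truncated to a ball (with $\kappa=\sigma^{-2}$).

\begin{proof}[Proof of Theorem~\ref{thm:hoeffding}]
After a change on a null set, $V$ is lower semicontinuous. The function $T(x)+|x|^2/2$ is concave, since $R^2B^{-2}-\mathrm{Id}$ is positive semidefinite. Therefore
\begin{equation*}
F(x,y)=e^{-V(x)+\kappa|x|^2/2-\kappa y}\,\ind\{y\le T(x)+|x|^2/2\}
\end{equation*}
is an upper semicontinuous log-concave lift of $U$. Its mass $\rho(F)$ is the stated bound, and Lemma~\ref{lem:upper} applies.
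\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expo}]
Put the origin at $x_0$ and the first coordinate along a longest axis of $\mathcal E$. Then $T(x)+|x|^2/2$ does not depend on $x_1$. Lemmas~\ref{lem:upper} and~\ref{lem:lower}(i) both apply to the lift $F(x,y)=Ce^{-\ip\ell x}\ind\{y\le T(x)+|x|^2/2\}$, where $C$ is the normalizing constant. Hence $\|X_\trunc\|_\vp^2=\E[T(X_\trunc)]$. The closed form follows from the classical integrals
\begin{equation*}
\int_{|z|\le1}\Big(\frac{1-|z|^2}2\Big)^je^{-\ip{B\ell}{z}}\,dz=(2\pi)^{d/2}k^{-d/2-j}I_{d/2+j}(k),\qquad j=0,1.
\end{equation*}
For the last claim, an affine map reduces us to the unit ball with $\ell$ along the first axis. Then $h\neq0$, and $S(u)=C\int_{|x|^2+2u\le1}e^{-\ip\ell x}dx$ is log-concave by Pr\'ekopa's theorem, recalled in Appendix~\ref{app:upper}. Lemma~\ref{lem:lower}(ii) applies.
\end{proof}

\section{Future research directions}\label{sec:future}

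Theorem~\ref{thm:main} finds the best multiple of $\Sigma$ for every quadric, but it does not describe the set of all proxy matrices. For the same reason, when \eqref{eq:aligned} fails, as for a general correlated Gaussian on a box, we only have the upper bound \eqref{eq:several} on $\|X_\trunc\|_\vp^2$. Strict sub-Gaussianity also remains to be classified for non-convex quadratic constraints. Finally, it would be interesting to know whether the constant $\rho(F)$ of Lemma~\ref{lem:upper} is a variance proxy for all $1$-Lipschitz functions of $U$, and not only for linear ones.

\appendix

\section{Proof of the upper bound for log-concave lifts}\label{app:upper}

We prove Lemma~\ref{lem:upper}. The Laplace transform is embedded in a two-parameter family that satisfies a differential inequality, and the extra parameter is then eliminated by maximization.

\subsection{Notation and preliminary results}

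We use two classical facts.
\begin{itemize}
\item If $\varphi(z,w)$ is log-concave on $\R^k\times\R^l$, then $z\mapsto\int\varphi(z,w)\,dw$ is log-concave \citep{Pre}.
\item The function $\psi(s)=\sum_{j\ge0}s^j/(j!)^2=I_0(2\sqrt s)$ equals $\prod_{k\geq1}(1+4s/\zeta_k^2)$, where the $\zeta_k$ are the positive zeros of the Bessel function of order $0$ \citep[\S15.41]{Wat}. Hence $\psi$ is log-concave on $[0,+\infty)$.
\end{itemize}

Until Section~\ref{app:approx} we assume, besides log-concavity, that
\begin{equation}\label{eq:regular}
F\text{ is continuous and }0<F(x,y)\le Ce^{-(|x|^2+y^2)/2}.
\end{equation}
Define
\begin{equation*}
(JF)(x,y)\coloneqq\int_y^\infty F(x,w)\,dw,\qquad F_t\coloneqq\sum_{j\ge0}\frac{t^j}{j!}J^jF\quad(t\ge0).
\end{equation*}
For every $a>0$ we have $e^{-y^2/2}\le e^{a^2/2-ay}$, and $J$ multiplies $e^{-ay}$ by $1/a$. Therefore
\begin{equation}\label{eq:domination}
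0<J^jF_t(x,y)\le Ca^{-j}\exp\Big(\frac{a^2}2+\frac ta-\frac{|x|^2}2-ay\Big),\qquad j\ge0.
\end{equation}
The series converges locally uniformly, so $F_t$ is continuous and $\partial_tF_t=JF_t$. Bound \eqref{eq:domination} justifies all the differentiations under the integral sign below. Since $J^{j+1}F(x,y)=\int_0^\infty\frac{u^j}{j!}F(x,y+u)\,du$, we have
\begin{equation*}
JF_t(x,y)=\int_0^\infty\psi(tu)F(x,y+u)\,du.
\end{equation*}
By the two facts above, \emph{$JF_t$ is log-concave on $\R^{d+1}$ for every $t\ge0$}.

Fix a unit vector $v$, write $\xi=\ip xv$, and set
\begin{equation*}
Z(\theta,t)\coloneqq\int_{\R^d}e^{\theta\xi}F_t\Big(x,\frac{|x|^2}2\Big)dx,\qquad\Lambda\coloneqq\ln Z.
\end{equation*}
These functions are smooth on $\R\times[0,+\infty)$, and subscripts on them denote partial derivatives. With $m=\E\ip Uv$ and $\rho=\rho(F)>0$,
\begin{equation}\label{eq:initial}
\Lambda(\theta,0)=\ln\E\big[e^{\theta\ip Uv}\big],\qquad\Lambda_\theta(0,0)=m,\qquad\Lambda_t(0,0)=\rho.
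\end{equation}

\subsection{A differential inequality}

\begin{proposition}\label{prop:pde}
At every point of $\R\times[0,+\infty)$ and for every $z\in\R$,
\begin{equation}\label{eq:pde}
\Lambda_{\theta\theta}+2z\Lambda_{\theta t}+z^2\Lambda_{tt}\le\Lambda_t.
\end{equation}
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:pde}]
Fix $(\theta,t)$, and consider the mass of $e^{\theta\xi}JF_t$ above a translated paraboloid:
\begin{align*}
\Phi(\alpha,\beta)&\coloneqq\iint e^{\theta\xi}\,JF_t(x,y)\,\ind\Big\{y+\alpha\ge\frac{|x-\beta v|^2}2\Big\}\,dx\,dy\\
&=\int e^{\theta\xi}\,J^2F_t\Big(x,\frac{|x|^2}2-\beta\xi+\frac{\beta^2}2-\alpha\Big)dx.
\end{align*}
The first integrand is log-concave in $(x,y,\alpha,\beta)$, so $\Phi$ is log-concave by Pr\'ekopa's theorem. We differentiate the second expression, using $\partial_yJ^2F_t=-JF_t$ and $\partial_yJF_t=-F_t$. Since $JF_t=\partial_tF_t$ and $J^2F_t=\partial_t^2F_t$, we find at $(\alpha,\beta)=(0,0)$
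\begin{equation*}
M\coloneqq\begin{pmatrix}\Phi_{\alpha\alpha}&\Phi_{\alpha\beta}&\Phi_\alpha\\ \Phi_{\alpha\beta}&\Phi_{\beta\beta}&\Phi_\beta\\ \Phi_\alpha&\Phi_\beta&\Phi\end{pmatrix}
=\begin{pmatrix}Z&Z_\theta&Z_t\\ Z_\theta&Z_{\theta\theta}-Z_t&Z_{\theta t}\\ Z_t&Z_{\theta t}&Z_{tt}\end{pmatrix}.
\end{equation*}
The bottom right entry is positive, and its Schur complement $\Phi\,\nabla^2\ln\Phi$ is negative semidefinite. By Sylvester's law of inertia, $M$ has exactly one positive eigenvalue. The top left entry is also positive, so its Schur complement must be negative semidefinite as well. That complement is
\begin{equation*}
Z\begin{pmatrix}\Lambda_{\theta\theta}-\Lambda_t&\Lambda_{\theta t}\\ \Lambda_{\theta t}&\Lambda_{tt}\end{pmatrix}.
\end{equation*}
Evaluating it on the vector $(1,z)$ gives \eqref{eq:pde}.
\end{proof}

\subsection{Integration of the differential inequality}

Fix $L>0$ and $\varepsilon>0$. For $|\theta|\le L$ and $t\geq 0$, let
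\begin{equation*}
H(\theta,t)\coloneqq\Lambda(\theta,t)-m\theta-\frac{\rho\theta^2}2-\rho t-\frac{\varepsilon t^2}2.
\end{equation*}
Letting $z\to\infty$ in \eqref{eq:pde} gives $\Lambda_{tt}\le0$, hence $H_{tt}\le-\varepsilon$. So $H(\theta,\cdot)$ has a unique maximizer $\tau(\theta)$ on $[0,+\infty)$, characterized by
\begin{equation}\label{eq:optimality}
H_t(\theta,\tau(\theta))\le0,\qquad\text{with equality if }\tau(\theta)>0.
\end{equation}
By \eqref{eq:initial}, $\tau(0)=0$.
\smallskip

\noindent\textbf{The maximizer is bounded uniformly in $\varepsilon$.} Bound \eqref{eq:domination} with $a=2/\rho$ gives $\Lambda(\theta,t)\le C_L+\rho t/2$ for $|\theta|\le L$. The inequality $H(\theta,\tau(\theta))\ge H(\theta,0)$ then yields $\rho\tau(\theta)/2\le C_L-\Lambda(\theta,0)$. Thus $\tau\le\tau_*$ on $[-L,L]$, where $\tau_*$ does not depend on $\varepsilon$.
\smallskip

\noindent\textbf{The maximizer is Lipschitz.} Let $\tau_i=\tau(\theta_i)$ for $i=1,2$. By \eqref{eq:optimality},
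\begin{equation*}
H_t(\theta_1,\tau_1)(\tau_2-\tau_1)\le0\le H_t(\theta_2,\tau_2)(\tau_2-\tau_1).
\end{equation*}
Together with $H_{tt}\le-\varepsilon$, this gives
\begin{equation*}
\varepsilon(\tau_2-\tau_1)^2\le\big(H_t(\theta_1,\tau_1)-H_t(\theta_1,\tau_2)\big)(\tau_2-\tau_1)\le\big(H_t(\theta_2,\tau_2)-H_t(\theta_1,\tau_2)\big)(\tau_2-\tau_1).
\end{equation*}
As $H_{\theta t}$ is bounded on $[-L,L]\times[0,\tau_*]$, the function $\tau$ is Lipschitz.
\smallskip

\noindent\textbf{The maximum is almost concave.} Let $\Psi(\theta)=H(\theta,\tau(\theta))$, a Lipschitz function. Consider a point of $(-L,L)$ where $\tau$ is differentiable. If $\tau>0$ there, then $H_t(\theta,\tau(\theta))$ vanishes in a neighborhood. If $\tau=0$, then $\tau'=0$ because $\tau\ge0$. In both cases
\begin{equation*}
\tau'H_t=0\qquad\text{and}\qquad\tau'\,(H_{\theta t}+\tau'H_{tt})=0\qquad\text{at }(\theta,\tau(\theta)).
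\end{equation*}
By the first identity, $\Psi'(\theta)=H_\theta(\theta,\tau(\theta))$ almost everywhere. The right-hand side is Lipschitz, so this holds everywhere, and $\Psi(0)=\Psi'(0)=0$. By the second identity, then \eqref{eq:pde} with $z=\tau'$, and then \eqref{eq:optimality}, we have almost everywhere
\begin{equation*}
\Psi''=H_{\theta\theta}+2\tau'H_{\theta t}+(\tau')^2H_{tt}\le\Lambda_t-\rho\le\varepsilon\tau\le\varepsilon\tau_*.
\end{equation*}
Consequently
\begin{equation*}
\Lambda(\theta,0)-m\theta-\frac{\rho\theta^2}2=H(\theta,0)\le\Psi(\theta)\le\frac{\varepsilon\tau_*\theta^2}2,\qquad|\theta|\le L.
\end{equation*}
Let $\varepsilon\to0$. Since $L$ and $v$ are arbitrary, $\|U\|_\vp^2\le\rho$ under assumption \eqref{eq:regular}.

\subsection{Removing the regularity assumption}\label{app:approx}

Suppose first that $F$ is upper semicontinuous and log-concave with compact support, hence bounded. For $k\ge1$ and $z\in\R^{d+1}$, put $F^{(k)}(z)=\sup_wF(w)e^{-k|z-w|^2}$. This is a partial supremum of a jointly log-concave function, so it is log-concave. It is finite and positive, hence continuous. It is at most $Ce^{-|z|^2/2}$ with $C$ independent of $k$, and it decreases pointwise to $F$ by upper semicontinuity. After normalization, $F^{(k)}$ is a lift satisfying \eqref{eq:regular}. By dominated convergence, the normalizing constants, means, Laplace transforms and masses $\rho$ converge to those of $F$. The bound therefore holds for $F$.

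In general, let $U_N$ have the law of $U$ given $|U|\le N$, for $N$ large. It has the compactly supported lift $F\,\ind\{|x|\le N,|y|\le N^2\}/\Pb(|U|\le N)$, so
\begin{equation}\label{eq:UN}
\|U_N\|_\vp^2\le\rho(F)/\Pb(|U|\le N).
\end{equation}
Both $(U_N)$ and $(U_N-\E[U_N])$ are tight, so the means $\E[U_N]$ are bounded. Hence $\E[e^{\ip\theta{U_N}}]$ is bounded in $N$ for each $\theta\in\R^d$. By monotone convergence, $\E[e^{\ip\theta U}]$ is finite and is the limit of this sequence. In particular $\E[U_N]\to\E[U]$, and the Laplace bound expressed by \eqref{eq:UN} passes to the limit. Lemma~\ref{lem:upper} is proved.\qed

\section{Proof of the characterization of strict sub-Gaussianity}\label{app:strict}

Let $q$ be convex. After an affine change of coordinates, $X$ is standard normal and
\begin{equation*}
q(x)=\sum_{i=1}^d(\lambda_ix_i^2+2b_ix_i)+c,\qquad\lambda_i\ge0.
\end{equation*}
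We must show that $X_\trunc$ is strictly sub-Gaussian if and only if $b=0$. Let $\phi_d$ be the standard normal density on $\R^d$, let $\phi=\phi_1$, and define
\begin{equation*}
G(u)\coloneqq\frac{\Pb(q(X)+u\le0)}{\Pb(q(X)\le0)},\qquad\rho_i\coloneqq\E[G(\lambda_iW)].
\end{equation*}
By Pr\'ekopa's theorem $G$ is log-concave. Since $G(0)=1$,
\begin{equation}\label{eq:submult}
G(u+w)\le G(u)G(w),\qquad u,w\ge0.
\end{equation}
Log-concavity of this distribution function was used by \citet{MO} to prove moment inequalities for centered spherical truncations.

Suppose that $\lambda_i>0$ or $b_i=0$. Put $h_i=b_i/\lambda_i$, with $h_i=0$ when $b_i=0$, and let $e_i$ be the $i$th basis vector. The formula
\begin{equation}\label{eq:coordinate}
F\Big(x,\frac{|x|^2}2+u\Big)=\frac{\phi_d(x-h_ie_i)\,e^{-u}\,\ind\{q(x-h_ie_i)+2\lambda_iu\le0\}}{\Pb(q(X)\le0)},\qquad u\in\R,
\end{equation}
defines a lift of $X_\trunc+h_ie_i$. It has the form required by Lemma~\ref{lem:lower} in the $i$th coordinate, with $h=h_i$. Here $S(u)=e^{-u}G(2\lambda_iu)$ is log-concave and $\rho(F)=\rho_i$. There are three cases.
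\smallskip

\noindent\textbf{Case $b=0$.} The law of $X_\trunc$ is invariant under sign changes of the coordinates. Together with Lemma~\ref{lem:lower}(i), this gives $\E[X_\trunc]=0$ and $\Cov[X_\trunc]=\operatorname{diag}(\rho_1,\dots,\rho_d)$. By the Poisson representation of the noncentral chi-square law, $(X_i+\theta_i)^2$ is distributed as $X_i^2+\sum_{j=1}^{N_i}W_{ij}$. Here $N_i$ is Poisson with mean $\theta_i^2/2$, the $W_{ij}$ are copies of $W$, and all variables are independent. Using \eqref{eq:submult},
\begin{align*}
\E\big[e^{\ip\theta{X_\trunc}}\big]&=e^{|\theta|^2/2}\,\frac{\Pb(q(X+\theta)\le0)}{\Pb(q(X)\le0)}
=e^{|\theta|^2/2}\,\E\Big[G\Big(\sum_{i=1}^d\sum_{j=1}^{N_i}\lambda_iW_{ij}\Big)\Big]\\
&\le e^{|\theta|^2/2}\prod_{i=1}^d\E\big[\rho_i^{N_i}\big]=\exp\Big(\frac12\sum_{i=1}^d\rho_i\theta_i^2\Big).
\end{align*}
Thus $X_\trunc$ is strictly sub-Gaussian.
\smallskip

\noindent\textbf{Case $b\ne0$, with $\lambda_j>0$ whenever $b_j\ne0$.} Choose $i$ with $b_i\neq0$. Each term $\lambda_jx_j^2+2b_jx_j$ is bounded below, so $x_i$ is bounded on $\{q\le0\}$. Lemma~\ref{lem:lower}(ii), applied to \eqref{eq:coordinate}, shows that $X_\trunc$ is not strictly sub-Gaussian.
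\smallskip

\noindent\textbf{Case $\lambda_i=0$ and $b_i\ne0$ for some $i$.} Let $Y$ be the $i$th coordinate of $X_\trunc$, and $m$ its mean. By \eqref{eq:recession}, $\|Y\|_\vp^2\ge1$, so it suffices to show that $\Var[Y]<1$.

The density of $Y$ is $f=\phi g$, where $g$ is bounded, is log-concave by Pr\'ekopa's theorem, and tends to $0$ at one end of the line. Such a $g$ is not an exponential function. Hence $D(y)\coloneqq f(y)-\phi(y-m)$ does not vanish almost everywhere, while $\int D=\int yD(y)\,dy=0$. Since $f/\phi(\cdot-m)$ is log-concave, $\{D>0\}$ is an interval of positive length, and it is not all of $\R$. It is not a half-line either: if $y_1$ were its endpoint, $(y-y_1)D(y)$ would have constant sign and zero integral. So it has finite endpoints $y_1<y_2$, and
\begin{equation*}
\Var[Y]-1=\int_\R(y-y_1)(y-y_2)D(y)\,dy<0.
\end{equation*}
This completes the proof of Theorem~\ref{thm:main}.\qed

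\begin{thebibliography}{99}

\bibitem[Atouani et~al.(2025)]{AMA}
Atouani, S., Marchal, O., and Arbel, J. (2025). Optimal sub-Gaussian variance proxy for 3-mass distributions. arXiv:2510.06132.

\bibitem[Barreto et~al.(2024)]{BMA}
Barreto, M., Marchal, O., and Arbel, J. (2024). Optimal sub-Gaussian variance proxy for truncated Gaussian and exponential random variables. arXiv:2403.08628.

\bibitem[Bobkov and Ledoux(2000)]{BL}
Bobkov, S.~G. and Ledoux, M. (2000). From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.}, 10:1028--1052.

\bibitem[Bobkov et~al.(2015)]{BNT}
Bobkov, S.~G., Nayar, P., and Tetali, P. (2015). Concentration properties of restricted measures with applications to non-Lipschitz functions. arXiv:1506.06174.

\bibitem[Boucheron et~al.(2013)]{BLM}
Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

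\bibitem[Colesanti(2008)]{Col}
Colesanti, A. (2008). From the Brunn--Minkowski inequality to a class of Poincar\'e-type inequalities. \emph{Commun. Contemp. Math.}, 10:765--772.

\bibitem[Havrilla et~al.(2021)]{HNT}
Havrilla, A., Nayar, P., and Tkocz, T. (2021). Khinchin-type inequalities via Hadamard's factorisation. arXiv:2102.09500.

\bibitem[Kearns and Saul(1998)]{KS}
Kearns, M. and Saul, L. (1998). Large deviation methods for approximate probabilistic inference. In \emph{Proc. 14th Conference on Uncertainty in Artificial Intelligence}, 311--319.

\bibitem[Loftus and Taylor(2015)]{LT}
Loftus, J.~R. and Taylor, J.~E. (2015). Selective inference in regression models with groups of variables. arXiv:1511.01478.

\bibitem[Marchal and Arbel(2017)]{MA}
Marchal, O. and Arbel, J. (2017). On the sub-Gaussianity of the Beta and Dirichlet distributions. \emph{Electron. Commun. Probab.}, 22(54):1--14.

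\bibitem[Morgan and Rubin(2012)]{MR}
Morgan, K.~L. and Rubin, D.~B. (2012). Rerandomization to improve covariate balance in experiments. \emph{Ann. Statist.}, 40:1263--1282.

\bibitem[Mukerjee and Ong(2013)]{MO}
Mukerjee, R. and Ong, S.~H. (2013). Variance and covariance inequalities for truncated joint normal distribution via monotone likelihood ratio and log-concavity. arXiv:1311.6018.

\bibitem[Nayar and Oleszkiewicz(2012)]{NO}
Nayar, P. and Oleszkiewicz, K. (2012). Khinchine type inequalities with optimal constants via ultra log-concavity. \emph{Positivity}, 16:359--371.

\bibitem[Pr\'ekopa(1973)]{Pre}
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343.

\bibitem[Sun et~al.(2010)]{SBZ}
Sun, Y., Baricz, \'A., and Zhou, S. (2010). On the monotonicity, log-concavity and tight bounds of the generalized Marcum and Nuttall $Q$-functions. arXiv:1003.2760.

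\bibitem[Watson(1944)]{Wat}
Watson, G.~N. (1944). \emph{A Treatise on the Theory of Bessel Functions}, 2nd edition. Cambridge University Press.

\end{thebibliography}

\end{document}
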